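\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pc}{\mathcal{P}}

\title{Wasserstein Concentration from Moments:\\ A Necessary and Sufficient Condition and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

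\maketitle

\begin{abstract}
Amini and Vinas proved that the empirical measure of dependent data concentrates in $W_1$ if the variances of its moments vanish and the data are sub-Gaussian up to a growing order $r$. We replace the tail assumption by a condition on the expected measures that is necessary and sufficient. When the moments stay bounded, the condition is that polynomials are dense in $L^1$ of every limit law. This is strictly weaker than moment determinacy, and it gives concentration in every $W_p$. For sub-Gaussian data on the line, we determine exactly which sets of moments suffice. We also prove a finite-sample bound in $\reals^d$ with a matching lower bound, up to constants that are independent of the dimension and of $p$. For example, relative moment fluctuations $\delta\in[n^{-1/2},e^{-d-\lceil p\rceil}]$ and $r\ge d+\lceil p\rceil$ give a worst-case $W_p$ error of order $(d+p)/\sqrt{\min\{r,\log(1/\delta)\}}$.
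\end{abstract}

\section{Introduction}

For eigenvalues of random matrices and other strongly dependent data, polynomial statistics are often the only ones whose variances can be computed. One would like to deduce from these variances that the empirical measure $\mu_n$ is close to its expectation $\bar\mu_n$. The classical argument gives weak convergence in probability when the expected moments converge to those of a moment-determinate law; see \cite[Section 3]{FK}. Amini and Vinas \cite[Theorems 3 and 4]{AV} showed that $\ex W_1(\mu_n,\bar\mu_n)\to0$ if the variance of every empirical moment vanishes and the data are uniformly $\Psi_{r_n}$-sub-Gaussian with $r_n\to\infty$. Their condition is only sufficient, and they give no rate.

The closest quantitative results compare two deterministic measures. For $W_1$ and bounded supports, see Kong and Valiant \cite{KV} and, for Chebyshev moments in one or several variables, Musco, Musco, Rosenblatt and Singh \cite{MMRS}. For laws $\beta,\beta'$ on $\reals$ with everywhere finite moment generating functions, Rigollet and Weed \cite[Theorem 4]{RW} proved
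\begin{equation}\label{eq:RW}
W_p(\beta,\beta')\le Cp\,\sup_{k\ge1}\frac1k\Bigl|\int x^k\,d(\beta-\beta')\Bigr|^{1/k},
\end{equation}
and they showed that the exponent of $p$ cannot be lowered.

This note determines when moment concentration implies Wasserstein concentration, and how fast. Theorem~\ref{thm:main} characterizes, with no tail or tightness assumption, the sequences of expected measures for which the implication holds. It allows an arbitrary set of moments, and Corollary~\ref{cor:sparse} shows that half of the variance assumptions in the scalar theorem of \cite{AV} can be dropped. Theorem~\ref{thm:upper} extends \eqref{eq:RW} to random measures on $\reals^d$ with finitely many moments, with a factor of order $d+p$. Theorem~\ref{thm:sharp} shows that this bound is optimal in the setting of \cite{AV}.

The characterization rests on a geometric fact: if a space of dimension $N$ approximates all Lipschitz functions in $L^1(\nu)$, then $\nu$ is close to a measure with $O(N)$ atoms. This replaces compactness. For the rates, we work in $W_q$ with $q>d$, where losses that are exponential in the dimension cost only a constant factor.

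\section{Preliminaries}

An \emph{array} is a family $\{Y_{i,n}:1\le i\le N_n\}$ of random vectors in $\reals^d$ with arbitrary dependence. Put $\mu_n=N_n^{-1}\sum_i\delta_{Y_{i,n}}$ and $\bar\mu_n=\ex\mu_n$. We write $\eta f=\int f\,d\eta$, and $\norm\eta$ for the total mass of $|\eta|$. For $p\ge1$,
\[
W_p^p(\mu,\nu)=\inf_\pi\int|x-y|^p\,d\pi(x,y),
\]
where $\pi$ runs over couplings and $|\cdot|$ is the Euclidean norm. By duality, $W_1(\mu,\nu)$ is the supremum of $(\mu-\nu)f$ over the set $\Lip(1)$ of $1$-Lipschitz functions. Balls $B(x,s)$ are closed, and $\theta$ always denotes a unit vector of $\reals^d$. The positive constants $C,c$ are absolute, while $C_d,c_d$ depend only on $d$. All may change from line to line.

\subsection{The $\Psi_r$ Norm}

Following \cite{AV}, let $\Psi_r(x)=\sum_{j=1}^{\lfloor r/2\rfloor}x^{2j}/j!$ and $\norm X_{\Psi_r}=\inf\{K>0:\ex\Psi_r(|X|/K)\le1\}$. From $(j/e)^j\le j!\le j^j$ we get
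\begin{align}
\norm X_{\Psi_r}\le\zeta\ &\Longrightarrow\ \norm X_{L^k}\le\zeta\sqrt k\ \text{ for even }k\le r,\label{eq:psi1}\\
\norm X_{L^k}\le K\sqrt k\ \text{ for all integers }k\ge1\ &\Longrightarrow\ \norm X_{\Psi_r}\le4K\ \text{ for all }r.\label{eq:psi2}
\end{align}

\subsection{Approximation Numbers}

Fix a set $\Lambda$ of nonzero multi-indices. It lists the moments whose variances are known to vanish. In \cite{AV} it contains all of them.

\begin{definition}[Approximation Numbers]
For an integer $L\ge1$, let $\Pc_L$ be the set of polynomials $c_0+\sum_{\alpha\in\Lambda,|\alpha|\le L}c_\alpha x^\alpha$ with $c_0\in\reals$ and $\sum_\alpha|c_\alpha|\le L$. For a probability measure $\nu$ with $\nu|x|^L<\infty$, put
\[
A_L(\nu)=\sup_{f\in\Lip(1)}\ \inf_{P\in\Pc_L}\norm{f-P}_{L^1(\nu)}.
\]
\end{definition}

The sets $\Pc_L$ are convex and increase to $\Pc_\infty=\operatorname{span}\{1,x^\alpha:\alpha\in\Lambda\}$. In particular, $A_L(\nu)$ is nonincreasing in $L$.

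\section{Main Results}

\begin{theorem}\label{thm:main}
Let $\nu_n$ be probability measures on $\reals^d$ such that, for each $k$, $\nu_n|x|^k$ is finite for all large $n$. The following are equivalent.
\begin{enumerate}[(a)]
\item \textbf{Concentration from Moments:} Every array with $\bar\mu_n=\nu_n$ and
\begin{equation}\label{eq:var}
\var(\mu_nx^\alpha)\to0\quad\text{for each }\alpha\in\Lambda
\end{equation}
satisfies $\ex W_1(\mu_n,\bar\mu_n)\to0$.
\item \textbf{Uniform Approximation:} $\lim_{L\to\infty}\limsup_{n\to\infty}A_L(\nu_n)=0$.
\end{enumerate}
Suppose in addition that
\begin{equation}\label{eq:bdd}
\limsup_{n\to\infty}\nu_n|x|^k<\infty\quad\text{for each }k.
\end{equation}
Then (a) and (b) are also equivalent to
\begin{enumerate}[(a),start=3]
\item \textbf{Density in the Limit:} $\Pc_\infty$ is dense in $L^1(\nu)$ for every weak limit point $\nu$ of $(\nu_n)$.
\end{enumerate}
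Under \eqref{eq:bdd}, the equivalence persists if (a) is restricted to $N_n=n$, and also if its conclusion is strengthened to $\ex W_p^p(\mu_n,\bar\mu_n)\to0$ for all $p\ge1$.
\end{theorem}

Suppose that $\Lambda$ contains all nonzero multi-indices. If polynomials are not dense in $L^1(\nu)$, some nonzero $h$ with $|h|\le1$ annihilates them, and $(1+h)\nu$ has the same moments as $\nu$. So (c) holds whenever the limit points are determinate. The assumptions of \cite{AV} imply \eqref{eq:var} and \eqref{eq:bdd} and make every limit point sub-Gaussian, so both theorems of that paper follow.

Determinacy is not necessary. By a theorem of Naimark, density in $L^1(\nu)$ means that $\nu$ is an extreme point of the set of laws with its moments (\cite[Section 2.3]{Akh}; see also \cite{Dou}). For example, (a) fails when every $\nu_n$ is the standard log-normal law, because Stieltjes' function $\sin(2\pi\log x)$ annihilates all polynomials. But (a) holds for any N-extremal solution of the same moment problem, since polynomials are then dense even in $L^2$, by a theorem of M.~Riesz \cite[Section 2.3]{Akh}. Hence no condition on the expected moments alone can be necessary and sufficient.

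\subsection{Which Moments Are Needed}

Combining Theorem~\ref{thm:main} with a completeness theorem of Fuchs \cite{Fuchs} gives the exact variance assumption for sub-Gaussian data.

\begin{corollary}\label{cor:sparse}
Let $d=1$ and $\Lambda\subset\{1,2,\dots\}$. The following are equivalent.
\begin{enumerate}[(a)]
\item Every array with $N_n=n$ that satisfies \eqref{eq:var} and $\sup_{i,n}\norm{Y_{i,n}}_{\Psi_{r_n}}<\infty$ for some $r_n\to\infty$ has $\ex W_1(\mu_n,\bar\mu_n)\to0$.
\item Both for $\Gamma=\{k\in\Lambda:k\text{ even}\}$ and for $\Gamma=\{k\in\Lambda:k\text{ odd}\}$,
\begin{equation}\label{eq:fuchs}
\int_1^\infty\exp\Bigl(4\sum_{k\in\Gamma,\,k<u}\frac1k\Bigr)\frac{du}{u^2}=\infty.
\end{equation}
\end{enumerate}
\end{corollary}

Thus the exponents $k\equiv0,1\pmod 4$ suffice, even after finitely many are deleted. If either parity class has density less than $1/4$, the conclusion can fail.

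\subsection{Sharp Rates}

The finite-sample bound uses the tails only through one absolute moment.

\begin{theorem}\label{thm:upper}
Let $d<q\le r$ be integers. Let $\mu$ be a random probability measure on $\reals^d$ whose expectation $\nu$ has a finite $r$th moment. Put
\[
a_r=\sup_\theta\bigl(\nu|\ip\theta x|^r\bigr)^{1/r},\qquad
v_k=\sup_\theta\ex\bigl|(\mu-\nu)\ip\theta x^k\bigr|.
\]
Then
\[
\bigl(\ex W_q^q(\mu,\nu)\bigr)^{1/q}\le Cq\max\Bigl\{\frac{a_r}r,\ \max_{q\le k<r}\frac{v_k^{1/k}}k\Bigr\}.
\]
\end{theorem}

The supremum in $v_k$ is outside the expectation, so $v_k^2\le\sup_\theta\var(\mu\ip\theta x^k)$. The fluctuations of moments of order less than $q$ do not enter. To bound $W_p$, take $q=d+\lceil p\rceil$. Inequality \eqref{eq:RW} follows by taking $d=1$, letting $\mu$ be $\beta$ or $\beta'$ with equal probability, and sending $r\to\infty$.

\begin{theorem}\label{thm:sharp}
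Let $p\ge1$, $q=d+\lceil p\rceil$, $n\ge1$ and $\zeta>0$, and let $r\ge q$ be even. Let $s_1\le\dots\le s_r$ satisfy $n^{-1/(2k)}\zeta\sqrt k\le s_k\le\zeta\sqrt k$. Consider all random vectors $Y_1,\dots,Y_n$ in $\reals^d$ such that, for every $\theta$:
\begin{enumerate}[(a)]
\item \textbf{Tails:} $\max_i\norm{\ip\theta{Y_i}}_{\Psi_r}\le\zeta$.
\item \textbf{Variances:} $\var\bigl(\frac1n\sum_i\ip\theta{Y_i}^k\bigr)\le s_k^{2k}$ for $1\le k\le r$.
\end{enumerate}
Over this class, with absolute constants in both directions,
\[
\sup\,\bigl(\ex W_p^p(\mu_n,\bar\mu_n)\bigr)^{1/p}\asymp(d+p)\max\Bigl\{\frac\zeta{\sqrt r},\ \max_{q\le k\le r}\frac{s_k}k\Bigr\}.
\]
\end{theorem}

The allowed range of $s_k$ runs, up to constants, from $n$ independent Gaussian vectors to $n$ identical ones. As an example, let the variance bound be $\delta^2(\zeta^2k)^k$ with $n^{-1/2}\le\delta\le e^{-q}$. Then $s_k/k=\zeta\delta^{1/k}/\sqrt k$ peaks at $k\asymp\log(1/\delta)$, and the worst-case error is of order
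\[
\frac{(d+p)\,\zeta}{\sqrt{\min\{r,\log(1/\delta)\}}}.
\]
So even variances of the size seen in an independent Gaussian sample guarantee no rate faster than $(\log n)^{-1/2}$.

\section{Polynomial approximations}

This section contains the approximation tools. The first lemma serves Theorem~\ref{thm:main}, and the other three serve the rates. The adaptive scale in the first proof is in the spirit of Birman and Solomyak \cite{BS}, and the vertex argument is the classical one for the widths of a box \cite{Pin}.

\begin{lemma}[Approximation implies quantization]\label{lem:quant}
Let $\nu$ be a probability measure on $\reals^d$ with a finite first moment, and let $V\subset L^1(\nu)$ be a subspace of dimension at most $N$, where $N\ge1$. Suppose that every $f\in\Lip(1)$ is within distance $\epsilon>0$ of $V$. Then there is a nonempty set $S$ with $|S|\le C_dN$ and $\nu\dist(\cdot,S)\le C_d\epsilon$.
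\end{lemma}

\begin{proof}
Put $t=\epsilon/N$ and
\[
\rho(x)=\min\{s>0:s\,\nu(B(x,s))\ge t\}.
\]
The minimum exists by right-continuity, and $\rho\ge t$. Since $B(x,s)\subset B(y,s+|x-y|)$, the function $\rho$ is $1$-Lipschitz. Hence $I=\nu\rho$ is finite.

We first show that $I\le C_d\epsilon$. Take a maximal disjoint family of balls $B(x_i,\rho_i/20)$, where $\rho_i=\rho(x_i)$. For every $x$ there is an $i$ with
\[
|x-x_i|\le(\rho(x)+\rho_i)/20\le(2\rho_i+|x-x_i|)/20,
\]
so the balls $B(x_i,\rho_i/4)$ cover $\reals^d$. Let $B_i=B(x_i,\rho_i/2)$ and $f_i(x)=(\rho_i/2-|x-x_i|)_+$. On $B(x_i,\rho_i/4)$ we have $f_i\ge\rho_i/4\ge\rho/5$. Together with the definition of $\rho$, this gives
\[
\sum_i\nu f_i\ge I/5,\qquad \nu f_i\le(\rho_i/2)\,\nu(B_i)<t.
\]
If $B_j$ meets $B_i$, then $1/3\le\rho_j/\rho_i\le3$ and $B(x_j,\rho_j/20)\subset B(x_i,3\rho_i)$. By comparing volumes, there are at most $180^d$ such $j$. Greedy coloring therefore splits the $B_i$ into $180^d$ families of disjoint balls. So there is a finite set $J$ such that the $B_i$, $i\in J$, are disjoint and $\sum_{i\in J}\nu f_i\ge c_dI$.

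Let $(h_i)$ be a vertex of the nonempty polytope
\[
\Bigl\{(h_i)\in[-1,1]^J:\ \sum_{i\in J}h_i\int_{B_i}P\,d\nu=0\ \text{ for all }P\in V\Bigr\}.
\]
All but at most $N$ of the $h_i$ equal $\pm1$. Put $f=\sum_Jh_if_i$ and $h=\sum_Jh_i1_{B_i}$. By disjointness, $f\in\Lip(1)$ and $|h|\le1$. For each $P\in V$,
\[
\norm{f-P}_{L^1(\nu)}\ge\nu\bigl((f-P)h\bigr)=\sum_{i\in J}h_i^2\,\nu f_i\ge c_dI-Nt.
\]
Hence $c_dI\le2\epsilon$.

We now construct $S$. Call $x$, and the ball $B(x,\rho(x))$, \emph{good} if $\rho\ge\rho(x)/2$ on that ball. From a point $x$ that is not good, a move of length at most $\rho(x)$ more than halves $\rho$. Since $\rho\ge t$, repeated moves lead from any $x$ to a good point $x'$ with $|x-x'|\le2\rho(x)$ and $\rho(x')\le\rho(x)$.

Choose good balls one at a time. At each step, consider the good balls disjoint from those already chosen, and take one whose radius is at most twice the infimum of their radii. The $\nu$-integral of $\rho$ over a good ball is at least $t/2$, so the process stops after at most $2I/t\le C_dN$ steps. Let $S$ be the set of chosen centers. Every good ball $B(x',\rho(x'))$ meets a chosen ball, and the first one it meets has radius at most $2\rho(x')$. Thus $\dist(x',S)\le3\rho(x')$, and $\dist(x,S)\le5\rho(x)$ for all $x$. Integrating gives $\nu\dist(\cdot,S)\le5I\le C_d\epsilon$.
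\end{proof}

\begin{lemma}[Interpolation]\label{lem:lagrange}
Let $\ell_0,\dots,\ell_{j-1}$ be the Lagrange basis for the nodes $i/j$, $0\le i<j$. The absolute values of all coefficients of all the $\ell_i$ sum to at most $11^j$. Also $\sum_i|\ell_i(2)|\le11^j$.
\end{lemma}

\begin{proof}
For each factor $x-m/j$, the sum of the absolute coefficients and the value at $2$ are both at most $2$. So both sums are at most
\[
\sum_{i<j}\frac{(2j)^{j-1}}{i!\,(j-1-i)!}=\frac{(4j)^{j-1}}{(j-1)!}\le(4e)^j.\qedhere
\]
\end{proof}

\begin{lemma}[Homogeneous polynomials]\label{lem:hom}
In the setting of Theorem~\ref{thm:upper}, every homogeneous polynomial $H$ of degree $k\le r$ satisfies
\[
\ex|(\mu-\nu)H|\le2^{2k+d}\,v_k\sup_{z\in\cplx^d,\,|z|=1}|H(z)|.
\]
\end{lemma}

\begin{proof}
Extend $\ip\cdot\cdot$ bilinearly to $\cplx^d$, and let $\sigma$ be the uniform law on the complex unit sphere. Monomials are orthogonal in $L^2(\sigma)$, with $\sigma|z^\alpha|^2=(d-1)!\,\alpha!/(|\alpha|+d-1)!$. This gives the reproducing formula
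\[
H(y)=\binom{k+d-1}{k}\int H(z)\ip{\bar z}y^k\,d\sigma(z).
\]
Write $\bar z=a+ib$ with $a,b\in\reals^d$. Extracting a Fourier coefficient gives
\[
\ip{\bar z}y^k=\frac{2^k}{2\pi}\int_0^{2\pi}\ip{a\cos t+b\sin t}y^k\,e^{ikt}\,dt.
\]
Since $|a\cos t+b\sin t|\le1$, we get $\ex|(\mu-\nu)\ip{\bar z}\cdot^k|\le2^kv_k$. The binomial coefficient is at most $2^{k+d}$.
\end{proof}

\begin{lemma}[A radial kernel]\label{lem:kernel}
Let $q>d$ be an integer and $\omega(x)=1+|x|/q$. There are a probability density $K$ on $\reals^d$, extending to an entire function, and a number $M$ such that
\[
|K(x+z)|\le Me^{4|z|}\omega(x)^{-2q}\quad(x\in\reals^d,\ z\in\cplx^d),\qquad M\int\omega^{-q}\,dx\le C^q.
\]
\end{lemma}

\begin{proof}
Let $V_d$ be the volume of the unit ball. Put $g(\xi)=(1-|\xi|^2)_+^q$ and $G(z)=\int g(\xi)e^{i\ip z\xi}d\xi$. The entire function $G$ is real on $\reals^d$. Plancherel's theorem and restriction to $|\xi|\le1/2$ give
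\[
Z:=\int G^2\,dx=(2\pi)^d\int g^2\,d\xi\ge\pi^dV_d(3/4)^{2q}\ge2^{-q}V_d.
\]
Let $K=G^2/Z$.

For $|\xi|<1$ and complex $w$ with $|w|=1$, we have $|1-|\xi|^2-2w\ip\xi\theta-w^2|\le4$. Cauchy's estimate gives $|\partial_\theta^qg(\xi)|\le q!\,4^q\le(4q)^q$. The derivatives of $g$ of lower order vanish on the unit sphere. For real $x,y$, we either estimate $G(x+iy)$ directly or integrate by parts $q$ times in the direction $x/|x|$. This gives
\[
|G(x+iy)|\le V_de^{|y|}\min\{1,4q/|x|\}^q\le5^qV_de^{|y|}\omega(x)^{-q}.
\]
For real $u$ we have $\omega(x)\le\omega(x+u)e^{|u|/q}$. The first claim follows with $M=50^qV_d$.

Since $q\ge d+1$,
\[
\int\omega^{-q}\,dx\le dV_dq^d\int_0^\infty\frac{s^{d-1}\,ds}{(1+s)^{d+1}}=V_dq^d.
\]
Finally, $V_d^2q^d\le(2\pi eq/d)^d\le(2\pi e)^q$.
\end{proof}

\section{Proof of Main Result (Theorem \ref{thm:main})}

Lemma~\ref{lem:quant} lets us move the supremum over test functions outside the expectation. We use the Whitney-type extension theorem of \cite{JLS}: a $1$-Lipschitz map from a finite subset of $\reals^d$ to a Banach space has a $C_d$-Lipschitz extension to $\reals^d$.

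\begin{proposition}\label{prop:swap}
Let $\nu,N,\epsilon$ be as in Lemma~\ref{lem:quant}. Every random probability measure $\mu$ with $\ex\mu=\nu$ satisfies
\[
\ex W_1(\mu,\nu)\le C_d\Bigl(\epsilon+N\sup_{f\in\Lip(1)}\ex|(\mu-\nu)f|\Bigr).
\]
\end{proposition}

\begin{proof}
Take $S$ from Lemma~\ref{lem:quant} and fix $x_0\in S$. Let $X$ be the space of functions on $S$ that vanish at $x_0$, normed by the Lipschitz constant. Extending the evaluation map $S\to X^*$ gives a linear operator $T$ that extends each $u\in X$ to $\reals^d$ with Lipschitz constant at most $C_d\norm u_X$. By Auerbach's lemma, $X$ has a basis of unit vectors $u_i$, $1\le i<|S|$, in which every vector of the unit ball has coordinates in $[-1,1]$.

Let $f\in\Lip(1)$ with $f(x_0)=0$. The function $f-T(f|_S)$ is $C_d$-Lipschitz and vanishes on $S$. Hence
\[
|(\mu-\nu)f|\le C_d\,(\mu+\nu)\dist(\cdot,S)+\sum_i|(\mu-\nu)Tu_i|.
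\]
The right side does not depend on $f$, so it bounds $W_1(\mu,\nu)$. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(b) implies (a).} Put $D_n=\sup_{f\in\Lip(1)}\ex|(\mu_n-\nu_n)f|$. For integrable $g$ we have $\ex|(\mu_n-\nu_n)g|\le2\nu_n|g|$. Applying this to $g=f-P$ with $P\in\Pc_L$ gives
\[
D_n\le2A_L(\nu_n)+L\max_{\alpha\in\Lambda,|\alpha|\le L}\var(\mu_nx^\alpha)^{1/2}.
\]
Letting $n\to\infty$ and then $L\to\infty$ shows that $D_n\to0$. Given $\epsilon>0$, choose $L$ with $A_L(\nu_n)\le\epsilon$ for large $n$. Proposition~\ref{prop:swap} applies to the polynomials of degree at most $L$, whose dimension does not depend on $n$. It gives $\limsup_n\ex W_1(\mu_n,\nu_n)\le C_d\epsilon$.

\emph{(a) implies (b).} Suppose that (b) fails. Then there are $\epsilon>0$, indices $n_1<n_2<\cdots$ and functions $f_L\in\Lip(1)$ such that $\nu_{n_L}|x|^L<\infty$ and $f_L$ is at distance more than $\epsilon$ from $\Pc_L$ in $L^1(\nu_{n_L})$. Write $\nu=\nu_{n_L}$. By the Hahn--Banach theorem, there is an $h$ with $|h|\le1$ and
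\[
\nu(f_Lh)\ge\epsilon+\sup_{P\in\Pc_L}\nu(Ph).
\]
The constant term of $P$ is free, so $\nu h=0$. The supremum then equals $L\max|\nu(x^\alpha h)|$, over $\alpha\in\Lambda$ with $|\alpha|\le L$. Put $h_{n_L}=\epsilon h/\nu(f_Lh)$. For these $\alpha$,
\[
|h_{n_L}|\le1,\qquad\nu h_{n_L}=0,\qquad\nu(f_Lh_{n_L})=\epsilon,\qquad|\nu(x^\alpha h_{n_L})|\le\epsilon/L.
\]
Put $h_n=0$ for all other $n$.

To form row $n$, draw a fair sign and then $N_n$ conditionally independent points from $(1\pm h_n)\nu_n$. Each point has law $\nu_n$, and conditioning on the sign gives
\[
\var(\mu_nx^\alpha)\le\bigl(\nu_n(x^\alpha h_n)\bigr)^2+\frac{\nu_nx^{2\alpha}}{N_n}.
\]
Choose $k_n\to\infty$ with $\nu_n(1+|x|)^{2k_n}<\infty$, and take $N_n\ge n\,\nu_n(1+|x|)^{2k_n}$. Under \eqref{eq:bdd}, take $N_n=n$ instead. In both cases \eqref{eq:var} holds. But for $n=n_L$, the conditional Jensen inequality gives
\[
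\ex W_1(\mu_n,\nu_n)\ge\ex|(\mu_n-\nu_n)f_L|\ge\epsilon.
\]
So (a) fails.

\emph{Equivalence with (c).} Assume \eqref{eq:bdd}. Then $(\nu_n)$ is tight, and a weakly convergent subsequence converges in $W_2$ to a law $\nu$ with all moments finite. For $f\in\Lip(1)$ and $P\in\Pc_L$, the function $g=|f-P|$ satisfies
\[
|g(x)-g(y)|\le C(L,d)\,|x-y|\,(1+|x|+|y|)^L.
\]
By Cauchy--Schwarz, $\nu_ng-\nu g\to0$ along the subsequence, uniformly in $f$ and $P$. Thus $A_L(\nu_n)\to A_L(\nu)$ along it, for each $L$.

Next, $A_L(\nu)\to0$ if and only if $\Pc_\infty$ is dense in $L^1(\nu)$. One direction holds because Lipschitz functions are dense. The other holds because $\{f\in\Lip(1):f(0)=0\}$ is compact in $L^1(\nu)$, by the Arzel\`a--Ascoli theorem and dominated convergence.

These two facts show that (b) implies (c). If (b) fails, take $n_L$ as above and a limit point $\nu$ of $(\nu_{n_L})$. For $L\ge L_0$ we have $A_{L_0}(\nu_{n_L})\ge A_L(\nu_{n_L})>\epsilon$. So $A_{L_0}(\nu)\ge\epsilon$ for every $L_0$, and (c) fails.

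Finally, apply Cauchy--Schwarz to an optimal $W_1$ coupling and then to the expectation. This gives
\[
\ex W_p^p(\mu_n,\nu_n)\le\bigl(\ex W_1(\mu_n,\nu_n)\bigr)^{1/2}\bigl(2^{2p-1}\nu_n|x|^{2p-1}\bigr)^{1/2},
\]
which proves the claim about $W_p$.
\end{proof}

For the corollary we need the theorem of Fuchs \cite{Fuchs}, also stated in \cite[(1.2)]{Boas}. If $0<\lambda_1<\lambda_2<\cdots$ and $\inf_j(\lambda_{j+1}-\lambda_j)>0$, then the functions $t^{\lambda_j}e^{-t}$ are complete in $L^2(0,\infty)$ if and only if
\[
\int_1^\infty\exp\Bigl(2\sum_{\lambda_j<u}\frac1{\lambda_j}\Bigr)\frac{du}{u^2}=\infty.
\]
For the exponents $k/2+1$ or $k/2-1$, $k\in\Gamma$, with finitely many added or removed, this condition is equivalent to \eqref{eq:fuchs}. Indeed, the arguments of the two exponentials differ by $O(1)$. For finite $\Gamma$, both completeness and \eqref{eq:fuchs} fail.

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
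Assume (b), and scale an array as in (a) so that its $\Psi_{r_n}$ norms are at most $1/\sqrt2$. Then \eqref{eq:bdd} holds, and every limit point $\nu$ of $(\bar\mu_n)$ has $\nu e^{2x^2}\le2$. Let $h\in L^\infty(\nu)$ annihilate $\Pc_\infty$, and put $\phi(x)=\int_{(x,\infty)}h\,d\nu$. Since $\nu h=0$, we have $\phi(x)=O(e^{-2x^2})$ on all of $\reals$. Integration by parts gives $\int\phi(x)x^{k-1}dx=0$ for $k\in\Lambda$. The functions
\[
g_\pm(t)=e^t\bigl(\phi(\sqrt t)\pm\phi(-\sqrt t)\bigr)
\]
belong to $L^2(0,\infty)$. For $k\in\Lambda$ with $k>2$, the substitution $t=x^2$ shows that $t^{k/2-1}e^{-t}$ is orthogonal to $g_+$ if $k$ is odd and to $g_-$ if $k$ is even. By Fuchs' theorem $g_\pm=0$, so $h=0$. Hence Theorem~\ref{thm:main}(c) holds.

Conversely, suppose that \eqref{eq:fuchs} fails for one class $\Gamma$. Some nonzero real $g\in L^2(0,\infty)$ is then orthogonal to $t^{k/2+1}e^{-t}$ for all $k\in\Gamma\cup\{0\}$. Push $g(t)te^{-t}dt$ forward by $t\mapsto\sqrt t$. Extend the result to $\reals$, evenly if $\Gamma$ is the even class and oddly otherwise. We obtain a nonzero signed measure $\sigma$ that annihilates $\Pc_\infty$ and has $|\sigma|e^{x^2/2}<\infty$. So $\nu=|\sigma|/\norm\sigma$ is sub-Gaussian and $\Pc_\infty$ is not dense in $L^1(\nu)$. For $\nu_n=\nu$, the proof of Theorem~\ref{thm:main} gives an array whose entries all have law $\nu$ and which violates (a).
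\end{proof}

\section{Proof of the Rates (Theorems \ref{thm:upper} and \ref{thm:sharp})}

As in the one-dimensional argument of \cite{RW}, we smooth with a band-limited kernel and bound transport by a weighted total variation. We must also handle the missing moments of low and high order, and keep every loss below $C^q$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\eta=\mu-\nu$ and $b=e^4$, and let $\epsilon$ be the maximum in the statement. If $\epsilon=0$, then $\mu=\nu=\delta_0$. Otherwise we rescale so that $\epsilon=1/(8eb)$. We must show that $(\ex W_q^q)^{1/q}\le Cq$. We have
\begin{equation}\label{eq:high}
v_k/k!\le(e\epsilon)^k\quad(q\le k<r),\qquad a_r\le\epsilon r.
\end{equation}

\emph{Low moments.} Fix $\theta$ and let $Q(t)=\sum_{k<q}(it)^k\,\eta\ip\theta x^k/k!$. Use $|\eta e^{it\ip\theta x}|\le2$ and the bound $|u|^r/r!$ on the Taylor remainder of $e^{iu}$. For $0\le t\le1$, \eqref{eq:high} gives
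\[
\ex|Q(t)|\le2+\sum_{q\le k<r}(e\epsilon)^k+2(e\epsilon)^r\le4.
\]
Recovering the coefficients of $Q$ by interpolation and applying Lemma~\ref{lem:lagrange}, we get
\begin{equation}\label{eq:low}
v_k/k!\le4\cdot11^q\qquad(k<q).
\end{equation}

\emph{Expansion of the kernel.} Take $K,M,\omega$ from Lemma~\ref{lem:kernel}, and put $\norm F_*=\int\omega^q|F|\,dx$. Write $K(x-y)=\sum_{k\ge0}H_k(x,y)$, with $H_k$ homogeneous of degree $k$ in $y$. Cauchy's estimate on a circle of radius $k$, together with $k^k\ge k!$, gives
\begin{equation}\label{eq:cauchy}
|H_k(x,z)|\le M\omega(x)^{-2q}\,\frac{(b|z|)^k}{k!}\qquad(z\in\cplx^d).
\end{equation}
This also holds for $k=0$. We claim that the remainder $R(x,y)=K(x-y)-\sum_{k<r}H_k(x,y)$ satisfies
\begin{equation}\label{eq:rem}
\norm{R(\cdot,y)}_*\le C^q(eb|y|/r)^r\qquad(y\in\reals^d).
\end{equation}
Put $\lambda=b|y|/r$. If $\lambda\le1$, sum \eqref{eq:cauchy} over $k\ge r$ and use $\sum_{k\ge r}(\lambda r)^k/k!\le(e\lambda)^r$. If $\lambda>1$, sum it over $k<r$ and use $\sum_{k<r}(\lambda r)^k/k!\le(e\lambda)^r$. In this second case the remaining term satisfies
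\[
\norm{K(\cdot-y)}_*\le\omega(y)^q\norm K_*\le C^q(1+|y|/r)^r\le C^q(2\lambda)^r,
\]
because $q\le r$. This proves \eqref{eq:rem}.

A $1/2$-net of the unit sphere with at most $5^d$ points gives $\nu|y|^r\le5^d(2a_r)^r$. Apply Lemma~\ref{lem:hom} and \eqref{eq:cauchy} to each $H_k(x,\cdot)$, and apply $\ex|\eta|\le2\nu$ and \eqref{eq:rem} to the remainder. Since $d<q$, we obtain
\[
\ex\norm{\eta*K}_*\le C^q\Bigl(\sum_{k<r}(4b)^k\frac{v_k}{k!}+(2eb\epsilon)^r\Bigr).
\]
By \eqref{eq:low}, the terms with $k<q$ sum to at most $C^q$. By \eqref{eq:high}, each term with $k\ge q$ is at most $2^{-k}$. Hence $\ex\norm{\eta*K}_*\le C^q$.

\emph{Transport.} Convolution with $K$ moves any measure by at most $(\int|x|^qK)^{1/q}\le q\norm K_*^{1/q}\le Cq$ in $W_q$. Leaving the common mass of the two smoothed measures in place, as in \cite[Theorem 6.15]{Vil}, gives
\[
W_q^q(\mu*K,\nu*K)\le2^{q-1}\int|x|^q|\eta*K|\,dx\le(2q)^q\norm{\eta*K}_*.
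\]
The triangle inequality now gives $(\ex W_q^q(\mu,\nu))^{1/q}\le Cq$.
\end{proof}

The lower bound needs two sub-Gaussian laws with many equal moments that are far apart. On the line, such pairs can be obtained from Gaussian quadrature \cite[Proposition 12]{NWR}. To gain the factor $d+p$, we first match only about $d+p$ moments. We then shrink the pair and match the remaining moments by adding an exponentially small mass.

\begin{proposition}\label{prop:pair}
Let $p\ge1$ and $j=\max\{d,\lceil p\rceil\}$, and let $k\ge j$ be an integer. There are probability measures $\beta_\pm$ on the unit ball of $\reals^d$, with equal moments of degree at most $k$, such that
\[
W_p(\beta_+,\beta_-)\ge cj/k,\qquad
\bigl(\beta_\pm|\ip\theta x|^l\bigr)^{1/l}\le C\sqrt{l/k}
\]
for all $\theta$ and all integers $l\ge1$.
\end{proposition}

\begin{proof}
\emph{The initial pair.} We find probability measures $\gamma_\pm$ on the unit ball with equal moments of degree less than $j$, a finite set $S$ carrying $\gamma_-$, and a number $m\in[30^{-j},1]$ with $m^{1/p}\ge c$, such that
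\begin{equation}\label{eq:base}
\gamma_+\{\dist(\cdot,S)\ge1/4\}\ge m,\qquad
\bigl(\gamma_\pm|\ip\theta x|^l\bigr)^{1/l}\le C\sqrt{l/j}.
\end{equation}

Suppose that $j=d$. Let $\gamma_+$ be uniform on the ball, for which the moment bound is standard. Carath\'eodory's theorem gives $\gamma_-$ with the required equal moments and at most $\binom{2d-1}d\le4^d/2$ atoms. The balls of radius $1/4$ around these atoms cover at most half of the volume, so we take $m=1/2$. If $2\lceil l/2\rceil<d$, the moment bound passes to $\gamma_-$ through the even moment of that order. Otherwise $d\le2l$ and the bound is trivial.

Suppose that $j=\lceil p\rceil>d$. On the first coordinate axis, let $S=\{i/(2j):0\le i<j\}$ and
\[
\sigma=\delta_1-\sum_{i<j}\ell_i(2)\,\delta_{i/(2j)}.
\]
This measure annihilates the polynomials of degree less than $j$. Its positive and negative parts $\sigma_\pm$ have equal mass, which is at most $11^j$ by Lemma~\ref{lem:lagrange}. Put $m=30^{-j}$ and $\gamma_\pm=m\sigma_\pm+(1-m\norm{\sigma_+})\delta_0$. Then $m^{1/p}\ge1/900$, and the atom at $1$ gives the first part of \eqref{eq:base}. The mass away from the origin is at most $(11/30)^j\le e^{-j}$. Since $e^{-j/l}\le\sqrt{l/j}$, the second part follows.

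\emph{The correction.} Let $w(x)=(1-|x|^2)^k$. Let $P$ be a polynomial of degree at most $k$ with $|wP|\le1$ on the unit ball. The polynomial $(1-z^2)^kP(z\theta)$ has degree at most $3k$ and is bounded by $1$ on $[-1,1]$. By the Bernstein--Walsh inequality, its modulus at $z\in\cplx$ is at most $(|z|+\sqrt{1+|z|^2})^{3k}\le e^{3k|z|}$. With $u=j/(2k)\le1/2$, we get
\[
|P(z\theta)|\le e^{3ku}(1-u^2)^{-k}\le e^{4ku}=e^{2j}\qquad(|z|\le u).
\]
Put $\rho=u/(480e^2)$. By Cauchy's estimate, $P$ differs on $B(0,\rho)$ from its Taylor polynomial of degree $j-1$ by at most $2e^{2j}(\rho/u)^j=2\cdot480^{-j}$. Let $\gamma'_\pm$ be the images of $\gamma_\pm$ under $x\mapsto\rho x$. Then
\[
|(\gamma'_+-\gamma'_-)P|\le4\cdot480^{-j}\le m/4.
\]
By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\tau$ on the unit ball with $\norm\tau\le m/4$ and
\[
(\gamma'_+-\gamma'_-)P=\tau(wP)\quad\text{whenever }\deg P\le k.
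\]
Taking $P=1$ shows that $t:=\tau_+w=\tau_-w\le m/4$. Thus
\[
\beta_\pm=\frac{\gamma'_\pm+w\,\tau_\mp}{1+t}
\]
are probability measures with equal moments of degree at most $k$. Their moment bound follows from \eqref{eq:base}, since $\rho\sqrt{l/j}\le\sqrt{l/k}$ and, on the unit ball, $|x|^lw(x)\le|x|^le^{-k|x|^2}\le(l/k)^{l/2}$.

The measure $\beta_+$ puts mass at least $m/(1+t)$ at distance at least $\rho/4$ from $\rho S$. The measure $\beta_-$ puts mass at most $t/(1+t)$ outside $\rho S$. So every coupling moves mass at least $(m-t)/(1+t)\ge m/2$ over a distance of at least $\rho/4$. Hence $W_p(\beta_+,\beta_-)\ge(m/2)^{1/p}\rho/4\ge cj/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By \eqref{eq:psi1} we have $a_r\le\zeta\sqrt r$, and by assumption $v_k\le s_k^k$. Since $p\le q\le2(d+p)$, the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, let $(k,s)$ be either $(r,\zeta\sqrt r)$ or one of the pairs $(k,s_k)$ with $q\le k\le r$. In all cases $s\le\zeta\sqrt k$. Let $\beta'_\pm$ be the measures of Proposition~\ref{prop:pair} dilated by $c_0s$, where $c_0$ is a small absolute constant. Draw a fair sign, and then draw $Y_1,\dots,Y_n$ conditionally independently from $\beta'_\pm$.

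For all $l$ we have $\norm{\ip\theta{Y_i}}_{L^l}\le Cc_0\zeta\sqrt l$. By \eqref{eq:psi2}, condition (a) holds if $c_0$ is small. For $l\le r$, conditioning on the sign gives
\[
\var\bigl(\mu_n\ip\theta x^l\bigr)\le1_{\{l>k\}}(c_0s)^{2l}+\frac{(Cc_0\zeta\sqrt l)^{2l}}n.
\]
If $k<l\le r$, then $s=s_k\le s_l$. Also $(\zeta\sqrt l)^{2l}/n\le s_l^{2l}$. So condition (b) holds if $c_0$ is small.

By Kantorovich duality, $W_p^p(\cdot,\bar\mu_n)$ is a supremum of affine functionals. The conditional Jensen inequality and the triangle inequality therefore give
\[
\bigl(\ex W_p^p(\mu_n,\bar\mu_n)\bigr)^{1/p}
\ge\Bigl(\tfrac12\sum_\pm W_p^p(\beta'_\pm,\bar\mu_n)\Bigr)^{1/p}
\ge\tfrac12W_p(\beta'_+,\beta'_-)\ge c\,(d+p)\frac sk.
\]
Maximizing over the pairs $(k,s)$ gives the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Akh} N.~I. Akhiezer. \emph{The Classical Moment Problem and Some Related Questions in Analysis}. Oliver \& Boyd, 1965.

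\bibitem{AV} A.~A. Amini and L. Vinas. Wasserstein concentration of empirical measures for dependent data via the method of moments. arXiv:2601.07228, 2026.

\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.

\bibitem{Boas} R.~P. Boas, Jr. Density theorems for power series and complete sets. \emph{Trans. Amer. Math. Soc.} 61, 1947.

\bibitem{Dou} R.~G. Douglas. On extremal measures and subspace density. \emph{Michigan Math. J.} 11, 1964.

\bibitem{FK} M. Fleermann and W. Kirsch. Proof methods in random matrix theory. arXiv:2203.02551, 2022.

\bibitem{Fuchs} W.~H.~J. Fuchs. On the closure of $\{e^{-t}t^{a_\nu}\}$. \emph{Proc. Cambridge Philos. Soc.} 42, 1946.

\bibitem{JLS} W.~B. Johnson, J. Lindenstrauss and G. Schechtman. Extensions of Lipschitz maps into Banach spaces. \emph{Israel J. Math.} 54, 1986.

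\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2017.

\bibitem{MMRS} C. Musco, C. Musco, L. Rosenblatt and A.~V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385, 2024.

\bibitem{NWR} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513, 2019.

\bibitem{Pin} A. Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem{RW} P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference} 8, 2019. arXiv:1806.10648.

\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
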